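\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\sym}{\mathbf{sym}}
\newcommand{\rk}{\mathrm{rank}_{\otimes}}
\newcommand{\brk}{\underline{\mathrm{rank}}_{\otimes}}
\newcommand{\srk}{\mathrm{rank}_{S}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}

\title{Nearly Rank-Preserving Symmetric Embeddings in Order Five and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symmetric embedding of a matrix doubles its rank. Ragnarsson and Van Loan
extended the embedding to order-$d$ tensors, conjectured that it multiplies the
outer product rank by $d!$, and stated that the factor is at least $d$. In this
paper we show that for every $d\ge 5$ the best constant in the lower bound is
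$1$. For each $\epsilon>0$ there is an integer tensor $\A$ of order $d$ such
that the real symmetric rank of $\sym(\A)$ is at most $1+\epsilon$ times the
complex border rank of $\A$. We deduce that for $d\ge5$ the factors that occur
are dense in $[1,2^{d-1}]$, and that the direct sum of a tensor with one of its
transpositions can have nearly the rank of one summand. For border rank the best
constant is $1$ in every order $d\ge3$. For outer product rank we do not
determine it in orders three and four.
\end{abstract}

\section{Introduction}

If $A$ is a real matrix, then
\begin{equation}\label{matrix}
\sym(A)=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}
\qquad\mbox{satisfies}\qquad
\mathrm{rank}(\sym(A))=2\,\mathrm{rank}(A).
\end{equation}
The two copies of $A$ occupy different rows and different columns, and each
contributes its full rank.

Ragnarsson and Van Loan \cite{RVL} generalized this construction to a tensor
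$\A\in\RR^{n_1\times\cdots\times n_d}$. Their embedding $\sym(\A)$ is a
symmetric block tensor that contains all $d!$ transpositions of $\A$. Let $\rk$
denote the outer product rank, i.e., the least number of real rank-1 tensors
$v_1\circ\cdots\circ v_d$ that sum to a given tensor. The analog of the factor
$2$ in (\ref{matrix}) is
\[
\rho(\A)\;=\;\frac{\rk(\sym(\A))}{\rk(\A)},\qquad \A\ne0 .
\]
In \cite[\S6.2]{RVL} it is proved that $\rho(\A)\le d!$, it is conjectured that
equality holds, and the bound
\begin{equation}\label{claimed}
\rho(\A)\;\ge\; d
\end{equation}
is stated without a detailed proof.

The largest value of $\rho$ is now known. A classical polarization identity
\cite{Fischer} gives $\rho(\A)\le2^{d-1}$, which rules out the conjecture for
$d\ge3$. See \cite[Lemma 1.2]{CHILO} for this argument in order three. The
embedding of a rank-1 tensor is equivalent to the permanent tensor, and Han, Ju,
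Kim, Kim, and Sim \cite{HJKKS} recently proved that its rank is $2^{d-1}$. Our
subject is the other extreme. We know of no published example that violates
(\ref{claimed}), but we prove that
\begin{equation}\label{headline}
\inf\{\,\rho(\A)\;:\;\A\ne0\mbox{ has order }d\,\}\;=\;1
\qquad\mbox{for every } d\ge5 .
\end{equation}
Thus, in these orders, (\ref{claimed}) fails with $d$ replaced by any constant
greater than $1$. No further reduction is possible because $\A$ is a block of
$\sym(\A)$.

The passage from embeddings to sums of powers is reviewed in \S2. Two lower
bounds that hold for all tensors are given in \S3. They show that the infimum
(\ref{headline}) is not attained and that unfoldings alone cannot establish it.
The construction and the main theorem are in \S4. In \S5 we determine the
closure of the set of values of $\rho$ for $d\ge5$ and draw a consequence for
direct sums. Orders three and four are considered in \S6, and open questions are
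collected in \S7.

The fifth-order case shows how the construction works. Let
$\bi=[\,i_1\;i_2\;i_3\,]$ have entries in $1{:}n$ and let
$\bj=[\,j_1\;j_2\;j_3\,]$ have entries in $1{:}m$. Take $n^3$ generic linear
forms $\ell_\bi$ in a vector $x\in\RR^q$, and let $\A$ be the tensor of the
multilinear form
\[
F(a,b,c,x,w)\;=\;\sum_{\bi}\sum_{\bj}
a(i_1,j_1)\,b(i_2,j_2)\,c(i_3,j_3)\,\ell_\bi(x)\,w(\bj).
\]
There are $r=n^3m^3$ terms. An expansion of $F$ in fifth powers of linear forms
gives a rank-1 expansion of $\sym(\A)$ of the same length. Polarization spends
sixteen powers on each term. We spend one:
\[
\sum_{\bi}\sum_{\bj}
\bigl(a(i_1,j_1)+b(i_2,j_2)+c(i_3,j_3)+\ell_\bi(x)+w(\bj)\bigr)^5
\;=\;120\,F\;+\;\mbox{cross terms}.
\]
The cross terms can be removed cheaply, for one of three reasons. With subscripts
suppressed, the following sums are typical:
\[
\begin{array}{lll}
\mbox{sum}&\mbox{reason}&\mbox{products needed}\\ \hline
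\sum abc\,\ell^2 & j_1\mbox{ occurs in only one factor} & \le r/m\rule{0pt}{13pt}\\
\sum a^2bc\,w & i_2\mbox{ occurs in only one factor} & \le r/n\rule{0pt}{13pt}\\
\sum a\,\ell^2w^2 & w(\bj)^2\mbox{ multiplies a cubic in few variables}
  & \le m^3(q+3n)^2\rule{0pt}{13pt}
\end{array}
\]
The last count is small compared with $r$ if $q\ll n^{3/2}$. On the other hand,
a parameter count shows that $\rk(\A)$ is close to $r$ if $q\gg nm^4$. Both
requirements can be met once $n$ is much larger than $m$.

Merging several products into one and then removing the cross terms is Pan's
technique of aggregation \cite{Pan}. It also underlies the failure of border
rank additivity found by Sch\"onhage \cite{Schonhage} and its higher-order
versions \cite{CGMZ}. Parameter counts for generic tensors are classical
\cite{Strassen,Lickteig}, and a count of this kind is one ingredient of Shitov's
counterexample to the direct sum conjecture \cite{Shitov}. The new point is a
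family in which the count is asymptotically exact while all the cross terms of a
symmetric aggregation are negligible.

\section{Embeddings and Sums of Powers}

We use the notation of \cite{RVL}. Tensors are calligraphic, vectors of
subscripts are boldface, and $1{:}n$ stands for $1,\ldots,n$. The bold version of
an integer is a vector with all entries equal to that integer. Tensors and forms
are real unless we say otherwise.

\subsection{The Form of $\sym(\A)$}

Suppose $\A\in\RR^{n_1\times\cdots\times n_d}$ and $N=n_1+\cdots+n_d$. If $\bp$
is a permutation of $1{:}d$, then the transposition $\A^{<\bp>}$ is given by
$\A^{<\bp>}(\bi(\bp))=\A(\bi)$. Split $1{:}N$ into consecutive ranges of lengths
$n_1,\ldots,n_d$. The embedding $\C=\sym(\A)$ is the $N\times\cdots\times N$
tensor whose block $\C_\bp$ equals $\A^{<\bp>}$ when $\bp$ is a permutation and
is zero otherwise.

A symmetric tensor $\C$ is determined by its \emph{form}
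$\sum_\bi\C(\bi)z(i_1)\cdots z(i_d)$, and the form of $v\circ\cdots\circ v$ is
$(v^Tz)^d$. If $z$ has subvectors $u_p\in\RR^{n_p}$, then each nonzero block of
$\sym(\A)$ contributes
\[
F_\A\;=\;\sum_\bi\A(\bi)\,u_1(i_1)\cdots u_d(i_d),
\]
so the form of $\sym(\A)$ is $d!\,F_\A$ \cite[Lemma 3.3]{RVL}.

The \emph{symmetric rank} $\srk(f)$ of a degree-$d$ form is the least $s$ for
which $f=\sum_{t=1}^s\lambda_t(v_t^Tz)^d$ with real $\lambda_t$ and $v_t$. The
symmetric rank of a symmetric tensor is that of its form. The \emph{border rank}
$\brk(\A)$ is the least $s$ for which $\A$ is a limit of sums of $s$
\emph{complex} rank-1 tensors. Passing to a subtensor cannot increase the rank,
and so
\begin{equation}\label{chain}
\brk(\A)\;\le\;\rk(\A)\;\le\;\rk(\sym(\A))\;\le\;\srk(\sym(\A))\;=\;\srk(F_\A).
\end{equation}
We will make the two ends of this chain nearly equal. The complex ranks of $\A$
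and $\sym(\A)$ also lie between these ends.

\subsection{Sums of Products}

Let $\nu(f)$ be the least number of products of linear forms that sum to $f$.
The polarization identity \cite{Fischer} reads
\[
2^{d-1}d!\;z_1\cdots z_d\;=\;\sum_{\sigma_2,\ldots,\sigma_d=\pm1}
\sigma_2\cdots\sigma_d\,(z_1+\sigma_2z_2+\cdots+\sigma_dz_d)^d .
\]
It follows that every degree-$d$ form satisfies
\begin{equation}\label{polar}
\srk(f)\;\le\;2^{d-1}\nu(f).
\end{equation}
In particular, $\rho(\A)\le2^{d-1}$. Two elementary estimates for $\nu$ will
account for all of our cross terms.

\medskip
\begin{lemma}\label{fewvars}
If $f$ is a form of degree $e\ge1$ in $v$ variables, then $\nu(f)\le v^{e-1}$.
\end{lemma}
\begin{proof}
Write $f$ as a sum, over the monomials of degree $e-1$, of that monomial times a
linear form. There are at most $v^{e-1}$ such monomials.
\end{proof}

\medskip
\begin{lemma}\label{collapse}
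Suppose
\[
f\;=\;\sum_{t_1=1}^{b_1}\cdots\sum_{t_e=1}^{b_e}
g_1^{(\mathbf t)}\cdots g_d^{(\mathbf t)}
\]
where each $g_j^{(\mathbf t)}$ is a linear form. If at most one of the $d$
factors depends on $t_p$, then $\nu(f)\le b_1\cdots b_e/b_p$.
\end{lemma}
\begin{proof}
Fix the other subscripts. The sum over $t_p$ can be moved inside a single factor,
so it is one product of linear forms.
\end{proof}

\section{Lower Bounds for All Tensors}

The embedding of a nonzero tensor always has strictly larger rank. The following
bound is valid in every order and is exact for matrices.

\medskip
\begin{theorem}\label{gap}
Suppose $\A$ has order $d\ge2$ and its mode-$p$ unfolding has rank $r_p$ for
$p=1{:}d$. Then
\[
\rk(\sym(\A))-\rk(\A)\;\ge\;r_2+\cdots+r_d\;\ge\;(d-1)\,\rk(\A)^{1/(d-1)}.
\]
\end{theorem}
\begin{proof}
Write $\C=\sym(\A)=\sum_{t=1}^s v_t\circ\mathcal T_t$ where $s=\rk(\C)$ and each
$\mathcal T_t$ is a rank-1 tensor of order $d-1$. The span $V$ of the
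$\mathcal T_t$ contains every subtensor $\C(i,:,\ldots,:)$. Let $\pi$ extract
block $[\,2\;\cdots\;d\,]$ from a tensor of order $d-1$. The space $\pi(V)$ has a
basis of rank-1 tensors and contains every $\A(i,:,\ldots,:)$. Hence
$\rk(\A)\le\dim\pi(V)$.

If $i$ belongs to the $p$th index range and $p\ge2$, then $\pi$ annihilates
$\C(i,:,\ldots,:)$ because $[\,p\;2\;\cdots\;d\,]$ is not a permutation. For
fixed $p$ these subtensors span a space of dimension $r_p$. They are supported on
the blocks whose index lists every element of $1{:}d$ except $p$, so different
values of $p$ give independent spaces. Thus
$\dim\pi(V)\le s-(r_2+\cdots+r_d)$, which is the first inequality.

Expanding $\A$ in bases for the ranges of its unfoldings in modes $2{:}d$ gives
$\rk(\A)\le r_2\cdots r_d$. The second inequality now follows from the
arithmetic-geometric mean inequality.
\end{proof}

\medskip
For a nonempty proper subset $S$ of the modes, let $\A_{[S]}$ be the matrix whose
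rows are indexed by the modes in $S$ and whose columns are indexed by the rest.
Its rank is the usual lower bound for $\rk(\A)$. The doubling in (\ref{matrix})
persists for this bound.

\medskip
\begin{theorem}\label{double}
For every such $S$ we have $\rk(\sym(\A))\ge2\,\mathrm{rank}(\A_{[S]})$.
\end{theorem}
\begin{proof}
Replacing $S$ by its complement if necessary, let $S=\{p_1,\ldots,p_e\}$ with
$2e\le d$. Suppose $\C=\sym(\A)=\sum_{t=1}^s v_{t,1}\circ\cdots\circ v_{t,d}$
with all vectors nonzero, and let $v^{[p]}$ denote the $p$th subvector of
$v\in\RR^N$. Let $X$ and $X'$ be the matrices whose $t$th columns are
\[
v_{t,1}^{[p_1]}\otimes\cdots\otimes v_{t,e}^{[p_e]}
\qquad\mbox{and}\qquad
v_{t,e+1}^{[p_1]}\otimes\cdots\otimes v_{t,2e}^{[p_e]} .
\]
Some permutation has $p_1,\ldots,p_e$ in positions $1{:}e$, and another has them
in positions $e+1{:}2e$. Reading off these two blocks of $\C$ shows that both $X$
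and $X'$ have rank at least $\mathrm{rank}(\A_{[S]})$.

Choose $g$ with all $v_{t,j}^Tg\ne0$ and let $D$ be the nonsingular diagonal
matrix with entries $\prod_{j>2e}v_{t,j}^Tg$. Each entry of $XD(X')^T$ is a linear
combination of entries of $\C$ from blocks in which the block index $p_1$ is
repeated. Therefore $XD(X')^T=0$ and
$\mathrm{rank}(X)+\mathrm{rank}(X')\le s$.
\end{proof}

\medskip
Consequently, if $\rho(\A)$ is close to $1$, then no unfolding detects much more
than half of the rank of $\A$. We must bound $\rk(\A)$ in another way.

\section{An Embedding That Nearly Preserves Rank}

Throughout this section $d\ge4$ and $k=d-2$. We define a family of tensors, bound
the two ends of (\ref{chain}), and then choose the dimensions.

\subsection{The Construction}

Let $m$, $n$, and $q$ be positive integers and set $r=n^km^k$. The vectors $\bi$
and $\bj$ have length $k$ and satisfy $\one\le\bi\le\mathbf n$ and
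$\one\le\bj\le\mathbf m$. The $d$ modes are associated with the variables
\[
y_1,\ldots,y_k\in\RR^{nm},\qquad x\in\RR^q,\qquad w\in\RR^{m^k}.
\]
The entries of $y_p$ are written $y_p(i,j)$ with $i=1{:}n$ and $j=1{:}m$, and
those of $w$ are written $w(\bj)$. Given an $n^k$-by-$q$ matrix $B$ with rows
indexed by $\bi$, put $\ell_\bi(x)=B(\bi,:)\,x$. We define $\A_B$ to be the
order-$d$ tensor whose multilinear form is
\begin{equation}\label{F}
F\;=\;\sum_{\bi=\one}^{\mathbf n}\sum_{\bj=\one}^{\mathbf m}
y_1(i_1,j_1)\cdots y_k(i_k,j_k)\;\ell_\bi(x)\;w(\bj).
\end{equation}

Let $Y$ be the space of complex order-$k$ tensors of size
$nm\times\cdots\times nm$. Separating the subscripts $\bi$ from the subscripts
$\bj$ identifies $Y$ with $\CC^{n^k}\otimes\CC^{m^k}$. With this identification,
the unfolding along the first $k$ modes is a Kronecker product:
\begin{equation}\label{kron}
(\A_B)_{[1:k]}\;=\;B\otimes I_{m^k}.
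\end{equation}

\subsection{The Rank of $\A_B$}

The matrix (\ref{kron}) has rank at most $qm^k$, which will be far less than $r$.
Nevertheless, for generic $B$ and suitable $q$, almost $r$ rank-1 tensors are
needed to span a space that contains its range. To include border rank we take
limits of such spans in a Grassmannian, as in \cite{BL}.

We use two standard facts about complex algebraic sets. First, the closure of the
image under a regular map has dimension at most that of the source. Second, if
all fibers of a regular map have dimension at most $e$, then the dimension of the
source exceeds that of the target by at most $e$.

\medskip
\begin{lemma}\label{lower}
For every $B$ outside a proper algebraic subset of $\CC^{n^k\times q}$,
\begin{equation}\label{lowerbound}
\brk(\A_B)\;\ge\;\frac{r}{1+knm^{k+1}/q}.
\end{equation}
\end{lemma}
\begin{proof}
Let $s$ be the largest integer strictly less than the right side of
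(\ref{lowerbound}). Then $s<r$ and
\begin{equation}\label{count}
s\,knm\;+\;\frac{qs}{m^k}\;<\;n^kq .
\end{equation}
We show that the matrices $B$ with $\brk(\A_B)\le s$ lie in a proper algebraic
subset. If $s=0$, then only $B=0$ qualifies, so assume $s\ge1$.

In the Grassmannian of $s$-dimensional subspaces of $Y$, let $Z$ be the Zariski
closure of the set of subspaces that are spanned by rank-1 tensors. Such a
subspace is specified by $sk$ vectors of length $nm$, and so
\[
\dim Z\;\le\;s\,knm .
\]

Suppose an order-$d$ tensor $\mathcal T$ of the same size as $\A_B$ is a sum of
$s$ rank-1 tensors. The range of $\mathcal T_{[1:k]}$ then lies in a space
spanned by at most $s$ rank-1 elements of $Y$. Since rank-1 tensors span $Y$ and
$\dim Y=r$, this space can be enlarged to a member of $Z$. Now suppose that
$\A_B$ is a limit of such tensors. Because $Z$ is compact, a subsequence of the
corresponding subspaces converges to some $E\in Z$. By (\ref{kron}),
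\begin{equation}\label{contain}
\mathrm{range}(B)\otimes\CC^{m^k}\;\subseteq\;E .
\end{equation}

The pairs $(E,B)$ that satisfy (\ref{contain}) form an algebraic subset $W$ of
$Z\times\CC^{n^k\times q}$. For fixed $E$, condition (\ref{contain}) says that all
$q$ columns of $B$ lie in the subspace
\[
K_E\;=\;\{\,v\in\CC^{n^k}\;:\;v\otimes\CC^{m^k}\subseteq E\,\}.
\]
Since $K_E\otimes\CC^{m^k}\subseteq E$, we have $\dim K_E\le s/m^k$. Every fiber
of $W$ over $Z$ therefore has dimension at most $qs/m^k$. It follows from
(\ref{count}) that $\dim W<n^kq$. Hence the projection of $W$ to
$\CC^{n^k\times q}$ is contained in a proper algebraic subset.
\end{proof}

\medskip
A nonzero polynomial cannot vanish at all integer points, so (\ref{lowerbound})
holds for some integer matrix $B$. It also holds for almost every real $B$.

\subsection{The Rank of $\sym(\A_B)$}

The upper bound requires no assumption on $B$.

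\medskip
\begin{lemma}\label{upper}
If $d\ge5$ and $B$ is real, then $\srk(\sym(\A_B))\le r+8^d\,\theta$ where
\[
\theta\;=\;\max\left\{\,m^k(q+kn)^{k-1},\;\frac rm,\;\frac rn\,\right\}.
\]
\end{lemma}
\begin{proof}
Consider the following sum of $r$ powers:
\begin{equation}\label{G}
G\;=\;\sum_{\bi=\one}^{\mathbf n}\sum_{\bj=\one}^{\mathbf m}
\bigl(y_1(i_1,j_1)+\cdots+y_k(i_k,j_k)+\ell_\bi(x)+w(\bj)\bigr)^d .
\end{equation}
By the multinomial theorem, $G$ is a linear combination of the forms
\[
G_{\mathbf e}\;=\;\sum_{\bi=\one}^{\mathbf n}\sum_{\bj=\one}^{\mathbf m}
y_1(i_1,j_1)^{\gamma_1}\cdots y_k(i_k,j_k)^{\gamma_k}\;
\ell_\bi(x)^\alpha\;w(\bj)^\beta,
\]
where $\mathbf e=[\,\gamma_1\;\cdots\;\gamma_k\;\alpha\;\beta\,]$ ranges over the
nonnegative integer vectors with sum $d$. There are $\binom{2d-1}{d}<4^d$ such
vectors, and $\mathbf e=\one$ contributes $d!\,F$. We claim that
\begin{equation}\label{claim}
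\nu(G_{\mathbf e})\;\le\;\theta\qquad\mbox{whenever }\mathbf e\ne\one .
\end{equation}

\emph{Case 1: $\beta\ge2$.} For fixed $\bj$, the sum over $\bi$ equals
$w(\bj)^\beta$ times a form of degree $d-\beta\le k$. That form involves only the
$q+kn$ variables in $x$ and $y_1(:,j_1),\ldots,y_k(:,j_k)$. Either it is a
constant, or by Lemma \ref{fewvars} it is a sum of at most $(q+kn)^{k-1}$
products. Summing over $\bj$ gives $\nu(G_{\mathbf e})\le m^k(q+kn)^{k-1}$.

\emph{Case 2: $\beta+\gamma_p\le1$ for some $p$.} Counted with multiplicity, only
$\beta+\gamma_p$ of the $d$ factors involve $j_p$. Lemma \ref{collapse} gives
$\nu(G_{\mathbf e})\le r/m$.

\emph{Case 3: $\alpha+\gamma_p\le1$ for some $p$.} Only $\alpha+\gamma_p$ factors
involve $i_p$, and the same lemma gives $\nu(G_{\mathbf e})\le r/n$.

Suppose that none of the cases applies. Then $\beta\le1$. If $\beta=0$, then every
$\gamma_p\ge2$ by the failure of Case 2. This gives $2k\le d=k+2$, contrary to
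$k\ge3$. Thus $\beta=1$ and every $\gamma_p\ge1$. If $\alpha=0$, then every
$\gamma_p\ge2$ by the failure of Case 3. This gives $2k+1\le k+2$, which is false
for $k\ge2$. So all $d$ entries of $\mathbf e$ are positive, and
$\mathbf e=\one$. This proves (\ref{claim}).

It follows that $G-d!\,F$ is a sum of at most $4^d\theta$ products of linear
forms. By (\ref{polar}), $\srk(F)\le r+2^{d-1}4^d\theta$.
\end{proof}

\subsection{Choosing the Dimensions}

Lemma \ref{lower} needs $q$ to be large, and Lemma \ref{upper} needs it to be
small. For $m\ge2$ we take
\begin{equation}\label{params}
n=m^{k^2+k-1},\qquad q=n\,m^{k+2},\qquad r=(nm)^k=m^{k^2(k+1)} .
\end{equation}
Then $n\ge m$ and $q+kn\le2q$. Moreover,
\[
m^k(2q)^{k-1}\;=\;2^{k-1}\,r\cdot\frac{m^{(k+2)(k-1)}}{n}\;=\;2^{k-1}\,\frac rm .
\]
The error terms in the two lemmas therefore satisfy
\begin{equation}\label{errors}
\frac{knm^{k+1}}{q}=\frac km,\qquad\qquad 8^d\,\theta\;\le\;16^d\,\frac rm .
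\end{equation}
This gives the main result.

\medskip
\begin{theorem}\label{main}
Suppose $d\ge5$ and $m\ge2$ are integers and $r=m^{(d-2)^2(d-1)}$. There is an
order-$d$ tensor $\A$ with integer entries such that
\[
\frac{r}{1+(d-2)/m}\;\le\;\brk(\A)\;\le\;\srk(\sym(\A))\;\le\;
\Bigl(1+\frac{16^d}{m}\Bigr)\,r .
\]
In particular, the infimum of $\rho$ over nonzero tensors of order $d$ is $1$.
\end{theorem}
\begin{proof}
Use the dimensions (\ref{params}) and let $\A=\A_B$, where $B$ is an integer
matrix that satisfies (\ref{lowerbound}). The inequalities follow from Lemmas
\ref{lower} and \ref{upper} together with (\ref{chain}) and (\ref{errors}). By
(\ref{chain}) again,
\[
1\;\le\;\rho(\A)\;\le\;\Bigl(1+\frac{d-2}{m}\Bigr)\Bigl(1+\frac{16^d}{m}\Bigr),
\]
and the right side tends to $1$ as $m\to\infty$.
\end{proof}

\medskip
For fixed $d\ge5$ these tensors satisfy
\begin{equation}\label{rate}
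\rk(\sym(\A))-\rk(\A)\;=\;O\bigl(\rk(\A)^{1-\delta}\bigr),
\qquad \delta=\frac1{(d-2)^2(d-1)} .
\end{equation}
By Theorem \ref{gap}, no family can have an exponent below $1/(d-1)$ here.

\section{Consequences}

We now show that for $d\ge5$ the ratio $\rho$ comes arbitrarily close to every
value between its two extremes. We then turn to direct sums, which motivated the
conjecture in \cite{RVL}.

\subsection{Diagonal Tensors}

To interpolate between the extremes we need tensors of large rank with
$\rho=2^{d-1}$. Let $\mathcal I_b$ be the order-$d$ tensor with multilinear form
$\sum_{c=1}^b u_1(c)\cdots u_d(c)$. Its rank is $b$. The case $b=1$ of the next
lemma is proved in \cite{HJKKS}. The version for symmetric rank is due to
Carlini, Catalisano, and Geramita \cite{CCG}, and we adapt their idea of
differentiating with respect to one variable from each monomial.

\medskip
\begin{lemma}\label{diag}
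If $d\ge2$ and $b\ge1$, then $\rk(\sym(\mathcal I_b))=2^{d-1}b$.
\end{lemma}
\begin{proof}
The upper bound follows from (\ref{polar}). For the lower bound, suppose
$\sym(\mathcal I_b)=\sum_{t=1}^s v_{t,1}\circ\cdots\circ v_{t,d}$ with all vectors
nonzero. Let $D_j(z)$ be the $s$-by-$s$ diagonal matrix with entries $v_{t,j}^Tz$.
For $j=0{:}d-1$ and $\xi\in\RR^s$, define
\[
L_j=\mathrm{span}\{D_j(z_j)\cdots D_1(z_1)\one\;:\;z_1,\ldots,z_j\in\RR^{bd}\},
\qquad
\pi_j(\xi)=\sum_{t=1}^s\xi(t)\,v_{t,j+1}\circ\cdots\circ v_{t,d}.
\]
Then $\pi_0(\one)=\sym(\mathcal I_b)$, and $\pi_j(D_j(z)\xi)$ is obtained by
contracting the first mode of $\pi_{j-1}(\xi)$ with $z$. For symmetric tensors,
viewed as forms, this contraction is differentiation along $z$ up to a nonzero
constant. Hence for $j=1{:}d-1$ the space $\pi_j(L_j)$ has as a basis the
monomials
\[
\prod_{p\in S}u_p(c),\qquad c=1{:}b,\quad S\subseteq\{1,\ldots,d\},\quad |S|=d-j .
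\]
In particular, $\dim L_1\ge bd$. Call such a monomial \emph{marked} if $1\in S$.

Fix $j$ with $2\le j\le d-1$. For $\xi\in L_j$ let $\psi(\xi)$ be the marked part
of $\pi_j(\xi)$. The range of $\psi$ has dimension $b\binom{d-1}{j}$. We exhibit
a subspace of its null space that has dimension $\dim L_{j-1}$.

Let $h\in\RR^{bd}$ have ones in its first subvector and zeros elsewhere.
Differentiation along $h$ annihilates unmarked monomials and deletes the factor
$u_1(c)$ from marked ones. Thus $\psi$ vanishes on $D_j(h)L_{j-1}$.

Next, let $K=L_{j-1}\cap\mathrm{null}(D_j(h))$ and choose $g$ so that $D_j(g)$ is
nonsingular. If $\xi\in K$, then the derivative of $\pi_{j-1}(\xi)$ along $h$ is
zero. Distinct marked monomials of degree $d-j+1\ge2$ have distinct monomials as
their derivatives, so $\pi_{j-1}(\xi)$ has no marked part. Neither does its
derivative along $g$. Thus $\psi$ also vanishes on $D_j(g)K$.

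Vectors in $D_j(h)L_{j-1}$ are supported where the diagonal of $D_j(h)$ is
nonzero, and vectors in $D_j(g)K$ are supported where it is zero. The two
subspaces are therefore independent, and their dimensions add up to
$\dim L_{j-1}$. It follows that $\dim L_j\ge\dim L_{j-1}+b\binom{d-1}{j}$, and
\[
s\;\ge\;\dim L_{d-1}\;\ge\;bd+b\sum_{j=2}^{d-1}\binom{d-1}{j}\;=\;2^{d-1}b
\]
as required.
\end{proof}

\subsection{The Possible Values of the Ratio}

Write $\A\oplus\mathcal B$ for the block diagonal tensor with diagonal blocks
$\A$ and $\mathcal B$.

\medskip
\begin{theorem}\label{dense}
If $d\ge5$, then the values of $\rho$ on nonzero order-$d$ tensors form a dense
subset of $[1,2^{d-1}]$. The right endpoint is attained and the left endpoint is
not.
\end{theorem}
\begin{proof}
The containment and the assertions about the endpoints follow from (\ref{polar}),
Theorem \ref{gap}, and Lemma \ref{diag}.

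Let $\A$ be as in Theorem \ref{main} and set $b=\rk(\A)$. Begin with $\A\oplus0$.
Add the $b$ diagonal entries of $\mathcal I_b$ one at a time to reach
$\A\oplus\mathcal I_b$. Then remove the $b$ terms of a shortest expansion of $\A$
one at a time to reach $0\oplus\mathcal I_b$. Padding with zeros does not change
$\rho$, so along this sequence the ratio passes from $\rho(\A)$ to $2^{d-1}$.

Each tensor in the sequence has $\A$ or $\mathcal I_b$ as a subtensor and so has
rank at least $b$. Let two consecutive tensors have ranks $t$ and $t'$, and let
their embeddings have ranks $s$ and $s'$. The tensors differ by a rank-1 tensor
and $\sym$ is linear, so $|t-t'|\le1$ and $|s-s'|\le2^{d-1}$. Thus
\[
\left|\frac st-\frac{s'}{t'}\right|\;\le\;
\frac{|s-s'|}{t}+\frac{s'}{t'}\cdot\frac{|t-t'|}{t}\;\le\;\frac{2^d}{b}.
\]
As $m\to\infty$ in Theorem \ref{main}, we have $\rho(\A)\to1$ and $b\to\infty$.
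This proves density.
\end{proof}

\subsection{Direct Sums}

Shitov \cite{Shitov} showed that the rank of a direct sum of third-order tensors
can be less than the sum of the ranks. In order five and higher, our tensors lose
almost the entire rank of one summand.

\medskip
\begin{corollary}
Suppose $d\ge5$, $\epsilon>0$, and $\bp=[\,2\;3\;\cdots\;d\;1\,]$. There is a
nonzero order-$d$ tensor $\A$ such that
\[
\rk(\A\oplus\A^{<\bp>})\;\le\;(1+\epsilon)\,\rk(\A)
\;=\;(1+\epsilon)\,\rk(\A^{<\bp>}).
\]
\end{corollary}
\begin{proof}
In mode $j$ of $\sym(\A)$, keep only the index ranges $j$ and $j+1$, read modulo
$d$. Suppose a surviving block index $\bi$ is a permutation. If $i_j=j+1$ for some
$j$, then $i_{j+1}=j+2$, and so on around the cycle. Hence $\bi$ is either the
identity or $\bp$. Up to the order of its indices, the surviving subtensor is
$\A\oplus\A^{<\bp>}$. Now apply Theorem \ref{main}.
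\end{proof}

\section{Orders Three and Four}

The method gives partial results in the two remaining orders.

\subsection{Outer Product Rank in Order Four}

When $d=4$, the exponent vector $[\,2\;2\;0\;0\,]$ escapes the three cases in the
proof of Lemma \ref{upper}. It can be cancelled by using two powers for each term.
This is enough to disprove (\ref{claimed}) in order four.

\medskip
\begin{theorem}\label{four}
The infimum of $\rho$ over nonzero tensors of order four is at most $2$.
\end{theorem}
\begin{proof}
Let $k=2$, use the dimensions (\ref{params}), and choose a real $B$ that satisfies
(\ref{lowerbound}). Let $G^-$ be the form (\ref{G}) with $w$ replaced by $-w$.
Then $(G-G^-)/2$ is a combination of $2r$ fourth powers and consists of the terms
of $G$ with odd $\beta$. In the proof of (\ref{claim}), the hypothesis $k\ge3$ was
used only when $\beta=0$. Hence (\ref{claim}) holds for all remaining
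$\mathbf e\ne\one$, and $\srk(F)\le2r+8^4\theta$. By (\ref{errors}),
$\rho(\A_B)\le(1+2/m)(2+16^4/m)$. Let $m\to\infty$.
\end{proof}

\subsection{Border Rank}

When limits are allowed, a small parameter suppresses the terms of degree two or
more in $x$, as in \cite{Schonhage,CGMZ}. Neither the matrix $B$ nor the mode $w$
is then needed.

\medskip
\begin{theorem}\label{border}
If $d\ge3$ and $n\ge1$, then there is an order-$d$ tensor $\A$ of zeros and ones
such that
\[
n^{d-1}\;=\;\brk(\A)\;\le\;\brk(\sym(\A))\;\le\;n^{d-1}+8^d\,n^{d-2}.
\]
\end{theorem}
\begin{proof}
Put $e=d-1$ and let $\A$ have the multilinear form
$F=\sum_\bi y_1(i_1)\cdots y_e(i_e)\,x(\bi)$, where $\bi$ has length $e$ and
$\one\le\bi\le\mathbf n$. There are $n^e$ terms and the mode-$d$ unfolding is an
identity matrix of that order, so $\brk(\A)=n^e$. The first inequality holds
because $\A$ is a block of $\sym(\A)$. For the second, expand
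\[
G_\tau\;=\;\sum_\bi\bigl(y_1(i_1)+\cdots+y_e(i_e)+\tau\,x(\bi)\bigr)^d
\;=\;H_0+\tau\,(d!\,F+H_1)+O(\tau^2).
\]
The form $H_0$ is a combination of sums $\sum_\bi\prod_py_p(i_p)^{\gamma_p}$ with
$\sum_p\gamma_p=e+1<2e$, so some $\gamma_p\le1$. The form $H_1$ is a combination
of sums $\sum_\bi x(\bi)\prod_py_p(i_p)^{\gamma_p}$ in which
$\sum_p\gamma_p=e$ and the $\gamma_p$ are not all $1$, so some $\gamma_p=0$. In
either case at most one factor depends on $i_p$. There are fewer than $4^d$ sums
in all, and Lemma \ref{collapse} and (\ref{polar}) give
$\srk(H_0+\tau H_1)\le8^dn^{e-1}$. Therefore
\[
d!\,F\;=\;\lim_{\tau\to0}\frac{G_\tau-H_0-\tau H_1}{\tau}
\]
is a limit of forms of symmetric rank at most $n^e+8^dn^{e-1}$.
\end{proof}

\section{Conclusions}

For matrices, the symmetric embedding multiplies the rank by a fixed factor. For
tensors of order $d\ge5$, the factor can be arbitrarily close to any number in
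$[1,2^{d-1}]$. At the lower end, the $d!$ transpositions in $\sym(\A)$ together
cost only slightly more than $\A$ alone, even if the expansion is required to be
real and symmetric.

Several questions remain. We have not determined the infimum of $\rho$ in orders
three and four, although Theorem \ref{border} settles the border rank version.
There is also a wide gap between the exponent $1/(d-1)$ in Theorem \ref{gap} and
the exponent $1-\delta$ in (\ref{rate}). Finally, the tensors in Theorem
\ref{main} are very large and the matrix $B$ is not explicit. By Theorem
\ref{double}, an explicit example with $\rho(\A)<2$ would need a lower bound on
$\rk(\A)$ that exceeds the rank of every unfolding.

\end{document}
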